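# Plug-and-Play Limits of Fast Distributed Resource Allocation: A Speed Limit for Polynomial Methods and a Sharp Dwell Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies balanced distributed resource allocation, without capacity limits, when generators repeatedly leave, hand their supply to a neighbor, and return. We first consider linear methods that restart after each event, have network-independent coefficients, and satisfy a damping condition. Suppose that some fixed dwell time between events protects such a method from exponential divergence on all networks of maximum degree four. We prove that the method then needs $\Omega(1/\lambda_2)$ communication rounds on static networks of that degree as the algebraic connectivity $\lambda_2$ tends to zero. The plain Laplacian gradient method attains this order. We then consider the zeroth-order algorithm of Luan, Wen and Zheng, restarted after each event. For $N$ generators, step size $\beta$, and fixed convexity and decay constants, the dwell time needed to keep its supplies bounded is $\Theta(N^3/\beta)$ in the worst case. All divergent examples have identical quadratic costs, change one generator at a time, and remain connected and balanced.**

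## I. INTRODUCTION

Distributed resource allocation (DRA) divides a demand among generators that communicate only with their neighbors. Algorithms whose iterates always meet the demand are attractive because they can be applied before they converge. The classical example is the Laplacian gradient method [2], [3].

On networks of bounded degree, that method needs $O(1/\lambda_2)$ communication rounds to halve the error. Momentum [4] and Chebyshev gossip [5] lead to the order $1/\sqrt{\lambda_2}$, which is optimal for static problems with coupled constraints [6]. Building on [7], Luan, Wen and Zheng [1] proposed a balanced zeroth-order algorithm with momentum and established a linear rate on a fixed network. They also illustrated its plug-and-play capability by simulation: one generator leaves, a neighbor takes over its supply, and the generator later returns with zero supply. We ask whether this capability extends to repeated events, and whether it is compatible with acceleration.

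Earlier work addresses related questions. Addition and deletion of generators were treated for continuous-time dynamics in [8], and random replacements of agents for coordinate descent in [9]. The lower bounds in [10], [11] limit acceleration on networks whose links keep changing from round to round. They do not concern arbitrarily rare events. For rare events, the standard dwell-time argument [12] waits for one relaxation time, which can be of order $N^4/\beta$ for the algorithm of [1]. It is also known that accelerated diffusion can create negative loads [13], and that conservative order-preserving maps are nonexpansive in $\ell_1$ [14]. Our constructions start from these last two facts. They use departures to capture a transient undershoot and accumulate it.

The contributions are as follows. First, we prove that plug-and-play stability forces the unaccelerated order $1/\lambda_2$ on restarted, damped polynomial methods with network-independent coefficients. This holds however long the fixed dwell time is. Second, we show that the restarted algorithm of [1] stays bounded for smooth strongly convex costs once the dwell time exceeds a constant times $B/\beta$, where $B\le N^3/4$ is a squared biharmonic diameter. Third, we construct networks on which it diverges with dwell time of order $N^3/\beta$. To our knowledge, these bounds are new.

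Section II gives the model. Section III proves the results, Section IV applies the speed limit to specific algorithms, and Section V concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_Z$ is the norm of the restriction of $x$ to $Z$. The symbols $\mathbf 1$, $e_i$ and $L^\dagger$ denote the all-ones vector, a coordinate vector and the pseudoinverse. The supply of a set of nodes is the sum of their entries. The positive constant $C$ may change between occurrences.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

Graphs are undirected and unweighted. The second smallest eigenvalue of the Laplacian $L$ is $\lambda_2$. If all degrees are at most four, the spectrum of $L$ lies in $[0,8]$.

*Lemma 1 ([16]):* There is $c>0$ such that, for every sufficiently large even $n$, some 3-regular graph on $n$ nodes has $\lambda_2\ge c$.

*Lemma 2 ([17]):* In a connected graph, $(e_i-e_j)^TL^\dagger(e_i-e_j)\le\operatorname{dist}(i,j)$, with equality in a tree. Hence a tree with distance matrix $\mathbf D$ has $L^\dagger=-\frac12\Pi\mathbf D\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

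The number $\|L^\dagger(e_i-e_j)\|$ is the biharmonic distance [15]. By the maximum principle, the entries of $L^\dagger(e_i-e_j)$ lie between its values at $j$ and $i$. They have mean zero, so Lemma 2 gives, on at most $N$ nodes and for $i\ne j$,

$$2/\|L\|^2\le\|L^\dagger(e_i-e_j)\|^2\le N^3/4. \tag{1}$$

### B. Problem Formulation

Let $\mathcal G$ be a graph of $N$ generators with Laplacian $L_{\mathcal G}$. The set $S$ of present generators solves

$$\min\ f(x)=\sum_{i\in S}f_i(x_i)\quad\text{s.t.}\quad\sum_{i\in S}x_i=D,$$

where each $f_i:\mathbb R\to\mathbb R$ is $l_1$-strongly convex and $l_2$-smooth. As in [1], there are no capacity limits. We write $L_S$, or simply $L$, for the Laplacian of the subgraph induced by $S$. The *test costs* are $f_i(x_i)=x_i^2/2$.

1) *Events:* In a *departure*, one generator leaves and its supply is added to that of a present neighbor. In a *return*, one absent generator joins with zero supply. Both preserve the balance. An event sequence has *dwell time* $\tau$ if consecutive events are at least $\tau$ iterations apart. The iterations between two events form a *phase*. Each phase restarts the algorithm from the current supplies, with its clock and auxiliary variables reset.

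*Assumption 1:* At all times, $S$ has at least two elements and induces a connected graph.

2) *The algorithm of [1]:* Eliminating its auxiliary variable gives

$$y(t)=x(t)+\alpha(t)\big(x(t)-x(t-1)\big),\qquad x(t+1)=x(t)-\beta L^2\hat\nabla f(y(t)), \tag{2}$$

with $x(-1)=x(0)$. The $i$th entry of $\hat\nabla f$ is the forward difference of $f_i$ with step $\delta_i(t)$, which differs from $f_i'$ by at most $l_2\delta_i(t)/2$. The parameters are *admissible* if they satisfy the conditions of [1, Theorem 1]:

$$0<\beta<1/(l_2\|L_{\mathcal G}\|^2),\qquad \alpha(t),\delta_i(t)\in(0,\varrho^t],\qquad 0<\varrho<1.$$

3) *Polynomial methods:* A method is *polynomial* if, on the test costs, a phase of $T$ iterations produces

$$x(T)=P_T(L)x(0),\qquad P_T(0)=1,$$

where the polynomials $P_T$ depend on neither the network nor the state. Each multiplication by $L$ takes one communication round, so the phase is charged at least $d_T=\deg P_T$ rounds. Algorithm (2) with fixed parameters is polynomial when all generators use the same $\delta(t)$, since $L$ then annihilates the forward-difference bias.

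*Assumption 2:* There are $T_0$ and positive numbers $a_T\to\infty$ such that $(1+a_T\lambda^2)P_T(\lambda)^2\le1$ for all $\lambda\in[0,8]$ and $T\ge T_0$.

This damping condition allows $a_T$ to grow arbitrarily slowly. Section IV verifies it for standard methods.

*Definition 1:* A method is *destabilized with dwell time $\tau$* on $\mathcal G$ if some periodic event sequence with dwell time $\tau$ satisfies Assumption 1 and has the following effect. For the test costs, every $D$, and almost every balanced initial state, $\|x\|$ grows exponentially with the number of periods.

It suffices to show that the linear map of one period has spectral radius greater than one on $\mathbf 1^\perp$. Indeed, the states without exponential growth then form a subspace that does not contain $\mathbf 1^\perp$.

## III. MAIN RESULTS

### A. A Speed Limit for Polynomial Methods

We begin with a method that cannot be destabilized.

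*Proposition 1:* Let $x(t+1)=x(t)-\beta L\hat\nabla f(x(t))$ with $\delta_i(t)\le1$ and $0<\beta\le1/(l_2\Delta)$, where $\Delta$ is the maximum degree. Under any event sequence, $\|x\|_1$ grows at most linearly in the number of iterations. For the test costs and a common $\delta(t)$, it never increases.

*Proof:* Write $\hat\nabla f(x)=Hx+b$, where $H$ is diagonal with entries in $[l_1,l_2]$ and $b$ is bounded. The matrix $I-\beta LH$ is nonnegative with unit column sums, and so is the matrix of every event. Such matrices do not increase $\|\cdot\|_1$. In the last case of the statement, $Lb=0$. ■

The next lemma shows that substantially faster methods must undershoot. Split the infinite 3-regular tree at an edge $(o^+,o^-)$ into a positive and a negative half. These are binary trees rooted at $o^+$ and $o^-$. Let $\chi$ be the indicator of the positive half. For a polynomial $P$ of degree $d\ge1$ with $P(0)=1$, put $R(\lambda)=(1-P(\lambda))/\lambda$. Then

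$$P(L)\chi-\chi=R(L)(e_{o^-}-e_{o^+}). \tag{3}$$

This vector is supported at depths below $d$, is constant on each level of each half, and changes sign when the halves are exchanged. Let $m_j$ be its supply on the negative half at depths at least $j$.

*Lemma 3:* Let $|P|\le1$ on $[0,8]$. Suppose that $P'(0)=0$, or that $P(\lambda)<1-72d\lambda$ for some $\lambda\in(0,8]$. Then $m_r<0$ for some $1\le r<d$.

*Proof:* On a sufficiently deep finite truncation of the tree, $m_0=\chi^T\chi-\chi^TP(L)\chi\ge0$. Suppose, for a contradiction, that all $m_j\ge0$.

Define $u_j=u_j(\lambda)$ by $u_{-1}=-1/2$, $u_0=1/2$ and

$$(u_j-u_{j-1})-2(u_{j+1}-u_j)=\lambda u_j,\qquad j\ge0.$$

The function equal to $u_j$ at depth $j$ of the negative half, and to $-u_j$ at depth $j$ of the positive half, satisfies $Lu=\lambda u$. Pairing it with the finitely supported vector (3) and summing by parts gives

$$R(\lambda)=m_0+2\sum_{j=1}^{d-1}(u_j-u_{j-1})m_j. \tag{4}$$

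The recursion yields

$$u_j-u_{j-1}=2^{-j}-\lambda c_j(\lambda),\qquad c_j(\lambda)=\sum_{i=0}^{j-1}2^{i-j}u_i(\lambda).$$

If $R(0)=0$, then (4) forces all $m_j$ to vanish. This gives $R\equiv0$, contrary to $d\ge1$. Hence $P'(0)\ne0$.

Let $0\le\lambda\le\lambda_0=1/(6d)$. We have $u_j(0)=3/2-2^{-j}$, and we claim that

$$\tfrac34u_j(0)\le u_j(\lambda)\le u_j(0),\qquad 0\le j\le d.$$

This is clear for $j=0$. If it holds below $j$, then $c_1,\dots,c_j\in[0,3/2]$. Thus $0\le u_j(0)-u_j(\lambda)\le\frac32\lambda j\le\frac14$, while $u_j(0)\ge1$. The claim follows.

Consequently $R(\lambda)=R(0)-\lambda b(\lambda)$, where $b(\lambda)=2\sum_jc_j(\lambda)m_j$ satisfies $0\le\frac34b(0)\le b(\lambda)\le b(0)$. Also $0\le R(\lambda)\le2/\lambda$ on $(0,8]$. From $R(\lambda_0)\ge0$ we get $\lambda_0b(0)\le\frac43R(0)$, and therefore

$$24d\ge R(\lambda_0/2)\ge R(0)/3.$$

Thus $R\le R(0)\le72d$ on $[0,\lambda_0]$, and $R\le12d$ on $[\lambda_0,8]$. Both alternatives in the hypothesis are contradicted. ■

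We now turn one undershoot into exponential growth.

*Theorem 1:* Let a polynomial method satisfy Assumption 2.

(i) Let $T\ge T_0$. If $P_T'(0)=0$, or if $P_T(\lambda)<1-72d_T\lambda$ for some $\lambda\in(0,8]$, then the method is destabilized with dwell time $T$ on some graph of maximum degree four.

(ii) Suppose that, for some $\tau$, the method is not destabilized with dwell time $\tau$ on any graph of maximum degree four. Consider the test costs on any fixed connected graph with degrees at most four and sufficiently small $\lambda_2$. From the worst initial state, halving the distance to the optimum takes at least $1/(144\lambda_2)$ communication rounds.

*Proof:* For (i), write $P=P_T$ and $d=d_T$. Assumption 2 gives $d\ge1$ and $|P|\le1$ on $[0,8]$. Take $r$ from Lemma 3 and put $\omega=-2^{-r}m_r>0$.

*Step 1: The network and the events.* Truncate both halves of the tree at depth $2d+1$. Fix a node $w$ at depth $r$ of the negative half. Let $Y$ be the negative half without $w$ and its descendants. Add two adjacent nodes $s$ and $z$. Join $s$ to one leaf below each child of $w$. Join $z$ to a leaf in the branch of $o^-$ that does not contain $w$.

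In the *rest configuration*, only $o^-$ is absent. One period consists of the following events.

1. The node $o^-$ returns.
2. The node $w$ leaves and hands its supply to a child.
3. The node $z$ leaves and hands its supply to $s$.
4. The nodes of $Y$ leave one by one, deepest first. Each hands its supply to its parent, and $o^-$ hands its supply to $o^+$.
5. The nodes $z$, $w$ and those of $Y\setminus\{o^-\}$ return one by one, each adjacent to the current component of $s$.

Let $k+1$ be the number of events. Each of the first $k$ is followed by $T$ iterations. The last is followed by $T'\ge T$ iterations, with $T'$ chosen below.

Attach a path of $3kd$ edges, called a stem, to a leaf of the positive half, and another to $s$. Join their far ends by single edges to two *reservoirs*. These are graphs from Lemma 1, with $n$ nodes on the positive side and $n^2$ on the negative side. At rest, the graph built so far has two components, $U^+$ and $U^-$. Let $Z$ be the set of their nodes outside the reservoirs.

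Finally, join the reservoirs by a *line*, a path of $\ell=\lceil n^{3/4}\rceil$ edges. Its endpoints, chosen in Step 3, differ from the nodes carrying the stems. All degrees are at most four, and Assumption 1 holds throughout the period.

From now on, $L$ is the Laplacian at rest. Constants $C$ depend only on $P$.

*Step 2: The gain of one period.* Let $A$ map the state just before the first event to the state just after the last. Put $A_0=P(L)^k$ and $W=A-A_0$, so that the period map is

$$M=P_{T'}(L)(A_0+W).$$

Regard absent nodes as isolated, and let $K$ consist of the nodes that leave or return, together with their neighbors. Each event matrix differs from $I$ only on $K\times K$. Each phase matrix in $A$ differs from $P(L)$ only in rows and columns within distance $d$ of $K$. Expanding the product shows that $W$ and $A_0W$ involve only nodes within distance $(2k+1)d<3kd$ of $K$. They are therefore fixed matrices supported on $Z\times Z$, independent of the reservoirs and of the line.

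Let $\chi$ now be the indicator of $U^+$. We claim that

$$\chi^TW\chi=\omega. \tag{5}$$

To compute this number we may delete the line, so that $A_0\chi=\chi$. Start the period from $\chi$. By (3), just after event 2 the descendants of $w$ have total supply $-\omega$, located at depths at most $d$. The next phase spreads supply by at most $d$ edges, so nothing reaches $s$ or $z$. Event 3 splits the graph into two components, and the one containing $s$ has supply $-\omega$. The remaining events and phases preserve the supplies of both components. Hence $U^+$ gains $\omega$, which proves (5).

*Step 3: A local estimate.* Let $h$ equal $1$ on $U^+$, equal $0$ on $U^-$, and vary linearly along the line. We choose the endpoints of the line so that

$$\|y\|_Z\le C\|Ly\|+C\frac{\sqrt\ell}{n}\|y\|\qquad\text{whenever }y\perp\mathbf 1,h. \tag{6}$$

Let $U$ be $U^+$ or $U^-$, with its own Laplacian $L_U$. It is an expander with a fixed connected graph attached, so $\|L_U^\dagger\|\le C$. Put $\phi_i=L_U^\dagger e_i$ for $i\in Z\cap U$. Since $\sum_i\|\phi_i\|^2\le C$, some reservoir node $u$ not carrying the stem has $|\phi_i(u)|\le C/\sqrt n$ for all these $i$. Take $u$ as the endpoint, and let $u'$ be its neighbor on the line.

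If $\bar y_U$ denotes the mean of $y$ on $U$, then

$$y_i-\bar y_U=\phi_i^T(Ly)|_U-\phi_i(u)(y_u-y_{u'}).$$

The first term is at most $C\|Ly\|$ in absolute value. Since $|y_u-y_{u'}|^2\le y^TLy\le\|y\|\|Ly\|$, the second is at most $C(\|Ly\|+\|y\|/n)$. Orthogonality to $h$ and to $\mathbf 1-h$ gives $|\bar y_U|\le\sqrt\ell\,\|y\|/n$. This proves (6).

*Step 4: Exponential growth.* Let $v$ be $h$ minus its mean, and put $\nu=\|v\|^2$. As $n\to\infty$, we have $\nu\sim n$, $\|v-\chi\|_Z\to0$ and $\|Lv\|=\sqrt2/\ell$. Hence every fixed polynomial $F$ with $F(0)=1$ satisfies

$$\|F(L)v-v\|=O(n^{-3/4}). \tag{7}$$

Write a zero-sum state as $x=qv+y$ with $y\perp\mathbf 1,v$, and likewise $Mx=q'v+y'$. For $a=a_{T'}$ and a parameter $\theta\in(0,1]$, define the Chetaev-type function

$$\Psi(x)=\nu q^2-\theta\|y\|_a^2,\qquad\|y\|_a^2=\|y\|^2+a\|Ly\|^2.$$

Suppose $\Psi(x)>0$. Below, the $O$ and $o$ terms refer to $n\to\infty$ with $\theta$ and $T'$ fixed, and they are uniform in such $x$. We have $\|x\|=O(\sqrt n)|q|$, so (6) gives

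$$\|y\|_Z\le C\|Ly\|+o(1)|q|. \tag{8}$$

By (7) and (5),

$$\nu(q'-q)=v^TWx+o(1)|q|=\omega q+v^TWy+o(1)|q|.$$

Using $q'^2\ge q^2+2q(q'-q)$, (8) and Young's inequality, we obtain for large $n$

$$\nu q'^2\ge\nu q^2+\omega q^2-C\|Ly\|^2. \tag{9}$$

Next put $\tilde y=A_0y+Wx$. Since $\|A_0\|\le1$, and $W$ and $A_0W$ are supported on $Z\times Z$, (8) yields

$$\|\tilde y\|^2\le\|y\|^2+2y^TA_0Wx+\|Wx\|^2\le\|y\|^2+C(q^2+\|Ly\|^2).$$

By (7), $Mx$ equals $qv+P_{T'}(L)\tilde y$ up to a vector of norm $O(n^{-3/4})|q|$. Assumption 2 gives $\|P_{T'}(L)\tilde y\|_a\le\|\tilde y\|=O(\sqrt n)|q|$. Removing the component along $v$ does not increase the Euclidean norm of this vector. It changes its image under $L$ by at most $\|\tilde y\|\|Lv\|/\|v\|=O(n^{-3/4})|q|$. Thus $\|y'\|_a\le\|\tilde y\|+O(n^{-3/4})|q|$, and for large $n$

$$\|y'\|_a^2\le\|y\|^2+C(q^2+\|Ly\|^2). \tag{10}$$

Fix one constant $C$ for (9) and (10). Then

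$$\Psi(Mx)\ge\Psi(x)+(\omega-\theta C)q^2+(\theta a-2C)\|Ly\|^2.$$

Choose $\theta\le\omega/(2C)$, then $T'$ with $\theta a_{T'}\ge2C$, and then $n$ large. It follows that $\Psi(Mx)\ge(1+\omega/(2\nu))\Psi(x)$ whenever $\Psi(x)>0$. Since $\Psi(v)>0$ and $\|x\|^2\ge\Psi(x)$, the orbit of $v$ grows exponentially. This proves (i).

For (ii), let the initial error be an eigenvector for $\lambda_2$, so that halving it requires $P_T(\lambda_2)\le1/2$. When $\lambda_2$ is small, this fails for the finitely many $T<\max\{\tau,T_0\}$. For all other $T$, part (i) gives $P_T(\lambda_2)\ge1-72d_T\lambda_2$. Hence $d_T\ge1/(144\lambda_2)$. ■

*Remark 1:* The order $1/\lambda_2$ is attained by Proposition 1 with $P_T=(1-\lambda/8)^T$. The obstruction differs from those of [10], [11]. Under Assumption 2, link changes followed by restarts and at least $T_0$ iterations cannot increase $\|x\|$ from one change to the next. The growth comes from the handovers.

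*Remark 2:* Network independence matters in Theorem 1. If $N$ and a lower bound on $\lambda_2$ are known, the supplies can be frozen until a Chebyshev computation has reduced the error by a factor $\sqrt N$. No phase then increases the $\ell_1$ norm of a zero-sum state. The networks in the proof are also very large. The next subsection determines the dependence on network size for (2).

### B. The Sharp Dwell Time of the Zeroth-Order Algorithm

We first estimate one phase of (2). Put

$$g(t)=L\nabla f(x(t)),\qquad e(t)=L\hat\nabla f(y(t))-g(t),\qquad \bar e=l_2\|L\|\sqrt N/2.$$

*Lemma 4:* Let $L$ be any symmetric matrix with $\beta l_2\|L\|^2\le1$, and let $\alpha(t),\delta_i(t)\in(0,\varrho^t]$. With $C$ depending only on $\varrho$, we have $\|e(t)\|\le C\varrho^t(\|g(0)\|+\bar e)$ and

$$f(x(T))+\frac{\beta T}{4}\|g(T)\|^2\le f(x(0))+C\beta\big(\|g(0)\|^2+\bar e^2\big). \tag{11}$$

If exact gradients are used, both bounds hold with $\bar e=0$.

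*Proof:* We have $x(t+1)-x(t)=-\beta L(g(t)+e(t))$. Hence $g(t+1)=g(t)-\beta LHL(g(t)+e(t))$ for a diagonal matrix $H$ of secant slopes, with $0\preceq\beta LHL\preceq I$. Therefore

$$\|g(t+1)\|\le m(t):=\|g(t)\|+\|e(t)\|. \tag{12}$$

Set $m(-1)=\|g(0)\|$. Smoothness and the forward-difference bound give $\|e(t)\|\le\varrho^t(m(t-1)+\bar e)$. Thus $m(t)+\bar e\le(1+\varrho^t)(m(t-1)+\bar e)$. The first claim follows because $\prod_t(1+\varrho^t)<\infty$.

Smoothness also gives

$$f(x(t+1))-f(x(t))\le\tfrac\beta2\big(\|e(t)\|^2-\|g(t)\|^2\big).$$

By (12) and the first claim, $\|g(t)\|^2\ge\frac12\|g(T)\|^2-C\varrho^{2t}(\|g(0)\|+\bar e)^2$ for $t<T$. Summing over $t$ proves (11). ■

*Lemma 5:* There are $c_1,C,T_0>0$, depending only on $\varrho$, such that the polynomials of (2) satisfy the following for $T\ge T_0$ and $\mu=\beta\lambda^2\le1$:

$$(1+c_1\mu T)P_T(\lambda)^2\le1,\qquad|P_T(\lambda)-1|\le C\mu T,\qquad|P_T(\lambda)-e^{-\mu T}|\le C/T. \tag{13}$$

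*Proof:* Apply Lemma 4 to the scalar $L=\lambda$, the test cost, exact gradients and $x(0)=1$. Then (11) gives $(1+\mu T/2)P_T^2\le1+C\mu$, which implies the first bound for large $T$. Moreover, $|P_{t+1}-(1-\mu)P_t|\le C\mu\varrho^t$. Since $\mu(1-\mu)^j\le1/(j+1)$,

$$|P_T-(1-\mu)^T|\le C\sum_{t<T}\varrho^t\mu(1-\mu)^{T-1-t}\le C\min\{\mu,1/T\}.$$

The other two bounds follow from the same bounds for $(1-\mu)^T$. ■

*Theorem 2:* Consider (2) with admissible parameters, restarted after each event.

(i) Let Assumption 1 hold. Let $B$ be the maximum of $\|L_S^\dagger(e_i-e_j)\|^2$ over the sets $S$ that occur and $i,j\in S$. There is $C_*$, depending only on $l_1,l_2,\varrho$, such that the supplies remain bounded whenever the dwell time satisfies $\tau\ge C_*B/\beta$. In particular, $\tau\ge C_*N^3/(4\beta)$ suffices.

(ii) There are $c,N_0>0$, depending only on $\varrho$, such that the following holds for every $N\ge N_0$. On some graph with $N$ nodes and maximum degree four, (2) is destabilized with dwell time $\lceil cN^3/\beta\rceil$ for all admissible parameters with a common $\delta(t)$.

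*Proof of (i):* Here $C$ depends only on $l_1,l_2,\varrho$. The symbol $C'$ denotes constants that may also depend on the instance, $\beta$ and $\tau$, but not on time. Normalize $f_i(0)=0$, and regard absent generators as isolated nodes with zero supply.

Just before an event, put $p=\nabla f(x)$ and $g=L_Sp$. For $i,j\in S$,

$$|p_i-p_j|=|(e_i-e_j)^TL_S^\dagger g|\le\sqrt B\,\|g\|.$$

By the balance, some present supply is at most $|D|$ and some is at least $-|D|$. Together with strong convexity, this gives

$$\|p\|_\infty^2+\|x\|_\infty^2\le CB\|g\|^2+C'. \tag{14}$$

An event changes at most two supplies, each by at most $\|x\|_\infty$. It therefore raises the cost by at most $CB\|g\|^2+C'$. It also adds or subtracts the Laplacian of a star with at most $\|L_{\mathcal G}\|$ edges. The new value $g^+$ of $g$ thus satisfies

$$\|g^+\|\le\|g\|+C\|L_{\mathcal G}\|(\|p\|_\infty+\|x\|_\infty).$$

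We have $\beta\|L_{\mathcal G}\|^2\le1/l_2$, and so $\beta\le B/(2l_2)$ by (1). Hence $\beta\|g^+\|^2\le CB\|g\|^2+C'$.

Let $F_k$ and $E_k$ be the values of $f$ and $\|g\|^2$ just before the $k$th event. By (11),

$$F_{k+1}+\tfrac{\beta\tau}4E_{k+1}\le F_k+CBE_k+C'.$$

Take $C_*=8C$ and $V_k=F_k+\beta\tau E_k/4$. Then $V_{k+1}\le V_k-\beta\tau E_k/8+C'$, while (14) gives $V_k\le C'(1+E_k)$. Thus $V_k$ decreases whenever it exceeds a fixed level, and it never increases by more than $C'$. It is therefore bounded above. Since $F_k$ is bounded below, $E_k$ is bounded. Now (11) bounds the cost within every phase, and strong convexity bounds the supplies.

*Proof of (ii):* We choose small constants $\sigma$, $\varepsilon$ and $c$ in this order, and then take $N$ large. Write $X\approx X'$ if, for fixed $\sigma$, the later choices make $\|X-X'\|$ as small as desired. All estimates are uniform in the admissible parameters.

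*Step 1: The network and the events.* Put $\ell=\lfloor\varepsilon N\rfloor$ and $n=\lfloor(N-2\ell+1)/4\rfloor$. Take three binary trees $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of depth $O(\log N)$, whose roots $o_1,o_2,o_3$ have one child each. Their sizes are

$$n_1=n_2=n,\qquad n_3=N-2\ell+1-2n\in[2n,2n+3].$$

Join $o_1$ to $o_2$, and $o_2$ to $o_3$, by lines of $\ell$ edges. Add a node $z$ adjacent to $o_1$ and $o_2$. This graph has $N$ nodes and maximum degree four. At rest, only $z$ is absent, and the network is a tree.

One period consists of $2n$ events.

1. The node $z$ returns.
2. The nodes of $\mathcal T_2\setminus\{o_2\}$ leave, deepest first, each handing its supply to its parent.
3. The node $z$ leaves and hands its supply to $o_1$.
4. The nodes of $\mathcal T_2\setminus\{o_2\}$ return, parents first.

These events are $\tau=\lceil cN^3/\beta\rceil$ iterations apart. The last is followed by $T'=\lceil\sigma(n\ell)^2/\beta\rceil$ iterations, and $T'\ge\tau$ for large $N$. Assumption 1 holds throughout.

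Let $A$ map the state just before the first event to the state just after the last. Let $J$ have the three orthonormal columns $\mathbf 1_{\mathcal T_a}/\sqrt{n_a}$.

*Step 2: The events move the supply of $\mathcal T_2$ to $\mathcal T_1$.* We show that

$$\|A\|\le e^4,\qquad J^TA\approx\Gamma J^T,\qquad\Gamma(\xi_1,\xi_2,\xi_3)=(\xi_1+\xi_2,0,\xi_3). \tag{15}$$

Returns do not increase the norm, and by (13) neither do phases. If a phase of length $\tau$ maps $x^0$ to $x$, then (13) also gives

$$x^TLx\le C(\beta\tau)^{-1/2}\|x^0\|^2\le Cc^{-1/2}N^{-3/2}\|x^0\|^2.$$

While $z$ is present, the present nodes of $\mathcal T_1\cup\mathcal T_2\cup\{z\}$ are within distance $O(\log N)$ of each other. By the Cauchy–Schwarz inequality along a path, their supplies differ by $o(n^{-1/2})\|x^0\|$. Some node of $\mathcal T_1$ has $|x_i|\le\|x^0\|/\sqrt n$, so all these nodes have $|x_i|\le2\|x^0\|/\sqrt n$.

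A departure from $i$ to $j$ adds $2x_ix_j\le8\|x^0\|^2/n$ to the squared norm. There are $n$ departures, so the norm never exceeds $e^4$ times that of the input $x^{\rm in}$ of $A$.

For $a\in\{1,3\}$, let $h_a$ equal $1$ on $\mathcal T_a$, fall to $0$ along the adjoining line, and vanish elsewhere. On the line, use samples of a fixed smooth function that is constant near both ends. Its fourth differences are $O(\ell^{-4})$. Hence $\|L^2h_a\|\le C\ell^{-7/2}$ at all times for $a=3$, and while $z$ is absent for $a=1$.

No event changes $h_3^Tx$, and no return changes $h_1^Tx$. By the second bound in (13), the total change of $h_3^Tx$ under $A$ is at most

$$Cn\beta\tau\ell^{-7/2}\|x^{\rm in}\|\le Cc\,\varepsilon^{-7/2}\sqrt N\,\|x^{\rm in}\|.$$

The same bound holds for the change of $h_1^Tx$ after $z$ leaves. At every moment, the nodes of the two lines and $z$ carry absolute supply at most $C\sqrt{\varepsilon N}\|x^{\rm in}\|$ in total.

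The following statements therefore hold up to errors of $C(\sqrt\varepsilon+c\varepsilon^{-7/2})\sqrt N\|x^{\rm in}\|$. The supply of $\mathcal T_3$ is unchanged. When $z$ leaves, only $o_2$ remains of $\mathcal T_2$, so by the balance $\mathcal T_1$ holds the initial supply of $\mathcal T_1\cup\mathcal T_2$. It keeps that supply during the returns. By the balance again, $\mathcal T_2$ ends with supply zero. Dividing by $\sqrt{n_a}$ proves (15).

*Step 3: The long phase.* Let $L$ be the Laplacian at rest, and define

$$L_3=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix},\qquad\Omega=\operatorname{diag}(1,1,2),\qquad K=\Omega^{-1/2}L_3\Omega^{-1/2}.$$

We show that

$$P_{T'}(L)\approx JEJ^T,\qquad E=\exp(-\sigma K^2). \tag{16}$$

Distances between nodes of $\mathcal T_a$ and $\mathcal T_b$ equal $\ell|a-b|+O(\log N)$. The remaining $O(\ell N)$ entries of the distance matrix $\mathbf D$ are $O(\ell)$. Estimating the error in the Frobenius norm gives

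$$\mathbf D/(n\ell)\approx J\Omega^{1/2}\mathbf D_3\Omega^{1/2}J^T,\qquad\mathbf D_3=(|a-b|)_{a,b}.$$

The unit constant vector $u$ satisfies $u\approx Ju_3$, where $u_3=\Omega^{1/2}\mathbf 1/2$ spans $\ker K$. For $\xi\perp u_3$, the vector $q=\Omega^{1/2}\xi$ has sum zero, so Lemma 2 gives

$$-\tfrac12q^T\mathbf D_3q=q^TL_3^\dagger q=\xi^TK^\dagger\xi.$$

Applying Lemma 2 to the whole tree now yields $L^\dagger/(n\ell)\approx JK^\dagger J^T$.

Put $\varphi(s)=\exp(-\sigma/s^2)$, with $\varphi(0)=0$. On bounded intervals, $\varphi$ is a uniform limit of polynomials without constant term. Consequently

$$\exp\big(-\sigma(n\ell L)^2\big)=uu^T+\varphi\big(L^\dagger/(n\ell)\big)\approx J\big(u_3u_3^T+\varphi(K^\dagger)\big)J^T=JEJ^T.$$

By (13), the left side differs from $P_{T'}(L)$ by $O(1/T')$. This proves (16).

*Step 4: An unstable eigenvalue.* By (15) and (16), the period map satisfies

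$$M=P_{T'}(L)A\approx JE\Gamma J^T.$$

Both $E$ and $\Gamma$ preserve $u_3^\perp$, and $\Gamma$ maps this plane into the line spanned by $\xi_0=\Omega^{-1/2}(1,0,-1)^T$. Thus $\Gamma E\xi_0=\rho\xi_0$ for some real $\rho$. Direct multiplication gives

$$\Omega^{1/2}K^2\xi_0=(L_3\Omega^{-1})^2(1,0,-1)^T=\big(\tfrac32,-\tfrac74,\tfrac14\big)^T.$$

Since $\Gamma$ preserves the third coordinate, $\rho=1+\sigma/4+O(\sigma^2)$. Fix $\sigma$ so that $\rho>1$.

The matrix $JE\Gamma J^T$ is orthogonally similar to $E\Gamma\oplus0$ and has the eigenvalue $\rho$. Take a small circle around $\rho$ that lies outside the closed unit disk and avoids the spectrum. On this circle the resolvent is bounded independently of $N$. No eigenvalue can cross the circle under a sufficiently small perturbation, so $M$ has an eigenvalue of modulus greater than one. Its eigenvector has sum zero because $\mathbf 1^TM=\mathbf 1^T$. This completes the proof. ■

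*Remark 3:* The estimates in part (ii) use only the sizes and depths of the trees. If $\mathcal T_3$ is replaced by a star, every admissible $\beta$ is $O(N^{-2})$, and divergence occurs with events $\Omega(N^5)$ iterations apart. Since $\|L_{\mathcal G}\|\le N$, part (i) shows that this order is sharp when $\beta$ is a fixed fraction of its admissible upper limit.

## IV. ANALYTICAL EXAMPLES

*Example 1 (The zeroth-order algorithm):* Take (2) with $\beta<1/64$ and a common $\delta(t)$. Lemma 5 gives Assumption 2. Every $P_T$ is a polynomial in $\lambda^2$, so $P_T'(0)=0$, and Theorem 1 applies for every dwell time. The undershoot is visible after one iteration from $\chi$: the node $o^-$ has supply $4\beta$, and each of its children has supply $-\beta$. This is consistent with the simulation in [1], which contains only one departure and one return.

*Example 2 (Heavy-ball and Nesterov methods):* Consider the restarted method

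$$x(t+1)=x(t)+\gamma\big(x(t)-x(t-1)\big)-\beta L\nabla f\big(x(t)+\alpha(x(t)-x(t-1))\big),$$

with constants $\alpha$, $\beta>0$ and $0\le\gamma<1$. Suppose that its characteristic roots on the test costs lie in the open unit disk for every $\lambda\in(0,8]$.

Near $\lambda=0$, the roots are $z_1=1-\beta\lambda/(1-\gamma)+O(\lambda^2)$ and $z_2=\gamma+O(\lambda)$. There $P_T=(1+O(\lambda))z_1^T+O(\lambda)z_2^T$. Away from zero, $P_T$ decays geometrically and uniformly. Hence $|P_T(\lambda)|\le e^{-c\lambda T}$ on $[0,8]$ for some $c>0$ and all large $T$, which gives Assumption 2. Moreover, $d_T\le T$ and

$$-P_T'(0)=\beta\sum_{t=1}^T\frac{1-\gamma^t}{1-\gamma}.$$

If $\beta/(1-\gamma)>72$, then for every dwell time Theorem 1 provides a network on which the method is destabilized. One such choice is $\beta=1/8$ and $\alpha=\gamma=0.999$.

*Example 3 (Chebyshev gossip):* Let $x(t+1)=x(t)-(I-Q(L))\nabla f(x(t))$. Here $Q$ is the Chebyshev polynomial of degree $d=\lceil\lambda_0^{-1/2}\rceil$ for the interval $[\lambda_0,8]$, normalized by $Q(0)=1$. Then $|Q|<1$ on $(0,8]$, and $-Q'(0)$ is positive and of order $d^2$. Thus $P_T=Q^T$ satisfies Assumption 2, and $-P_T'(0)/d_T$ is of order $d$. For sufficiently small $\lambda_0$ and every dwell time, this method too is destabilized on some network.

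## V. CONCLUSION

We have shown that restarted, damped polynomial methods with network-independent coefficients cannot combine acceleration with plug-and-play stability on all networks of maximum degree four. For the restarted zeroth-order algorithm of [1], the worst-case dwell time is $\Theta(N^3/\beta)$ when the convexity and decay constants are fixed. The results do not cover capacity limits, state-dependent step sizes, or methods that carry momentum across events. Whether a similar speed limit holds in those settings remains open.
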